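# Two visits per subject identify time-varying effects of a smoothly moving scalar covariate, for an arbitrary link function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the longitudinal model $Y(t)=\mu(t,Z(t))+\varepsilon(t)$ and ask whether one can decide if $\mu$ depends on time without assuming that $\mu$ is smooth. Suppose that a scalar covariate is recorded exactly at independent random times with a positive Lipschitz density, and that its velocity is Hölder continuous in mean and almost everywhere nonzero. We show that two visits per subject then permit consistent identification for every square-integrable response and every within-subject dependence. One visit does not. No fixed number of visits suffices if either condition on the velocity is dropped or if the covariate is bivariate. For $\gamma$-Hölder velocities, exogenous errors and bounded conditional second moments, we also construct a test whose level is controlled in finite samples for all measurable links. Against alternatives with a regular design and a time-varying part of smoothness $s\ge1$, it attains the minimax separation rate $\max\{n^{-s/(2s+1)},n^{-2/(2+1/s+1/\gamma)}\}$ for any fixed number $m\ge2$ of visits.

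**AMS classifications:** primary 62G10; secondary 62C20, 62G08

**Key words and phrases:** Conditional independence; Longitudinal data; Minimax testing; Model identification; Time-varying.

## 1 Introduction

A longitudinal study records a response $Y(t)$ and a covariate $Z(t)$ at several visits of each subject. A flexible description of such data, used by Jiang and Wang [8], is

$$Y(t)=\mu(t,Z(t))+\varepsilon(t).\tag{1}$$

A basic question about (1) is whether time matters once the covariate is known, that is, whether $\mu(t,z)=g(z)$ for some function $g$. Vogt [17] gave a kernel test for densely observed time series. Liu, You and Lian [11] proposed a shrinkage method for sparse longitudinal data. They stated its selection consistency for a twice differentiable link, a continuous positive design density and autoregressive errors. A conclusion reached under such conditions has two readings: either the effect changes with time, or the link is rougher than was assumed.

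For independent observations this ambiguity cannot be removed. Time invariance is a form of conditional independence, and Shah and Peters [15] proved that no uniformly valid test of conditional independence has nontrivial power. Even pointwise consistency is unattainable, as shown by Boeken et al. [3] for finite-precision tests and by Sutherland [16] in general. Positive results such as those in [3, 12, 15] therefore assume that some conditional distribution or conditional mean is regular or can be estimated at a given rate.

In this paper we show that repeated measurements can remove the ambiguity. The reason is the change-of-variables formula [14]: for an absolutely continuous path $Z$ and a bounded Borel function $\phi$,

$$\int_t^u\phi(Z(x))Z'(x)\,dx=\int_{Z(t)}^{Z(u)}\phi(z)\,dz.\tag{2}$$

A covariate that moves steadily thus averages out the oscillations of the link. A rough link can imitate a time effect only while the covariate is almost at rest, and a second visit reveals how often this happens.

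We obtain three main results.

1. For a scalar covariate with a nonvanishing velocity that is Hölder in mean, observed at independent random times, two visits give consistent model identification with no condition on the link beyond square integrability (Theorem 1).
2. In the same model, one visit does not suffice. Hence Theorem 1 cannot follow from any criterion that concerns only the law of a single observation. The two conditions on the velocity and the restriction to a scalar covariate cannot be dropped either (Theorem 2).
3. Under quantitative versions of the assumptions and exogenous errors, we find the order of the smallest detectable smooth time effect on a regular design (Theorems 4 and 5). When the velocity is $1/2$-Hölder, an arbitrary link costs nothing in rate.

Section 2 treats model identification, including a sufficient condition for several covariates. Section 3 gives the test and its optimality. Section 4 concludes, and all proofs are in the Appendix.

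## 2 Model identification

### 2.1 A rule based on two visits

There are $n$ independent and identically distributed subjects with $m$ visits each, where $m$ is fixed. Subject $i$ has a covariate path $Z_i:[0,1]\to\mathbb R^d$. We observe $(Y_{ij},Z_{ij},T_{ij})$ with $Z_{ij}=Z_i(T_{ij})$ for $j\in\{1,\ldots,m\}$. The visits are labelled in random order, not chronologically.

Write $Z=Z_1$, $(Y,X,T)=(Y_{11},Z_{11},T_{11})$ and $\mu(t,z)=\mathrm E(Y\mid T=t,X=z)$. A law is *time-invariant* if $\mu(T,X)=g(X)$ almost surely for some Borel function $g$, and *time-varying* otherwise. The following conditions involve constants $L\ge1$ and $\gamma\in(0,1]$.

**Assumption 1:** The visit times of a subject are independent of each other and of its path. Their common density $p$ on $[0,1]$ is $L$-Lipschitz, and $1/L\le p\le L$.

**Assumption 2:** $\mathrm EY^2\le L^2$.

**Assumption 3:** The paths are absolutely continuous, and $\mathrm E\int_0^{1-u}|Z'(t+u)-Z'(t)|\,dt\le Lu^\gamma$ for $0<u<1$.

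**Assumption 4:** $\Pr\{Z'(T)=0\}=0$.

**Remark 1.** Nothing is assumed about the within-subject dependence of the errors, and the design density may be unbounded or vanish. Assumption 4 allows turning points and arbitrarily slow paths. The conditions of [11] do not require differentiable paths, so neither set of conditions contains the other.

Let $\tau$ be the largest power of $1/2$ not exceeding $n^{-1/(16d)}$, and put $b=\tau^2$ and $v=1/\ln n$. Divide $[0,1]$ into *blocks* of length $\tau$, and divide $\mathbb R^d$ into half-open dyadic cubes of side $b$, called *bins*. Let $\mathcal J_n$ be the set of bins in $[-1/b,1/b)^d$. For a bin $J$, let $\widehat\pi_J(t)$ be the proportion of subjects with $T_{i1}\le t$ among those with $Z_{i1}\in J$, or zero if there are none. Define

$$\widehat D=\int_0^1\sum_{J\in\mathcal J_n}\Big|\frac1n\sum_{i:Z_{i1}\in J}Y_{i1}\{\mathbf 1(T_{i1}\le t)-\widehat\pi_J(t)\}\Big|\,dt.$$

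This is a partition statistic of the kind considered in [6]. Its bias under time invariance can decay arbitrarily slowly. We bound that bias from the second visits, using

$$\widehat q=\frac1{n\tau}\sum_{i=1}^n\mathbf 1\big(T_{i1}\text{ and }T_{i2}\text{ lie in the same block},\ |Z_{i1}-Z_{i2}|\le v\tau\big).$$

The time-varying model is selected if and only if

$$\widehat D>(\widehat q+v)^{1/3}.\tag{3}$$

This rule does not use $p$, $L$ or $\gamma$. A rule is called *consistent* at a law if it selects the true structure with probability tending to one.

**Theorem 1.** *(Selection consistency) Let $d=1$ and $m\ge2$.*

*(i) Rule (3) is consistent at every law satisfying Assumptions 1 to 4.*

*(ii) For a suitable $K=K(L,\gamma)$, part (i) also holds with the threshold $K(\widehat q+v)^{1/2}$. The probability of selecting the time-varying model then tends to zero uniformly over the time-invariant laws satisfying Assumptions 1 to 3.*

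*(iii) Let $\widehat D_y$ be $\widehat D$ computed from the responses $\mathbf 1(Y_{i1}\le y)$, and replace $\widehat D$ in (3) by the average of $\widehat D_y$ over a standard normal $y$. Under Assumptions 1, 3 and 4, this rule decides consistently whether $Y$ and $T$ are conditionally independent given $X$.*

### 2.2 Necessity of the conditions

Call a law *binary* if the visit times are independent, uniform and independent of the path, and if, given the path and the times, the $Y_{ij}\in\{-1,1\}$ are independent with means $\mu(T_{ij},Z_{ij})$.

**Theorem 2.** *(Impossibility) In each of the following cases, no sequence of possibly randomized rules is consistent at all binary laws of the stated kind.*

*(a) $m=1$ and $d=1$; the velocity is $2$-Lipschitz and Assumption 4 holds.*

*(b) $m$ is arbitrary and $d=1$; the velocity is $2$-Lipschitz.*

*(c) $m$ is arbitrary and $d=1$; the velocity is continuous with $1/2\le Z'\le2$.*

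*(d) $m$ is arbitrary and $d=2$; the velocity equals $(1,0)^\top$.*

Cases (a) to (d) remove from Theorem 1(i), respectively, the second visit, Assumption 4, Assumption 3 and the condition $d=1$. Each retains all the other hypotheses.

### 2.3 Several covariates

In case (d) all paths are parallel. Identification becomes possible in every dimension if the velocities are assumed to be spread out. This assumption also excludes the slow paths behind case (a), so the second visit is no longer needed.

**Theorem 3.** *Let $d\ge1$ and $m\ge1$, and let Assumptions 1 to 3 hold. Suppose that $\mathrm E\{|Z(T)|+|Z'(T)|\}<\infty$ and that $(T,Z(T),Z'(T))$ has a square-integrable density. Then the rule that selects the time-varying model when $\widehat D>v$ is consistent.*

The proof combines the velocity averaging argument of Golse et al. [5] with a short-time approximation in the manner of [4].

## 3 Optimal detection of a time-varying effect

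We now take $d=1$ and ask how small a time effect can be detected. Assumptions 2 and 3 are strengthened as follows.

**Assumption 5:** Almost surely, $Z$ is differentiable and $|Z'(t)-Z'(u)|\le L|t-u|^\gamma$ for all $t,u$.

**Assumption 6:** Given the path and all visit times of the subject, $Y$ has mean $\mu(T,X)$ and second moment at most $L^2$.

Let $\mathcal P_0$ contain all time-invariant laws satisfying Assumptions 1, 5 and 6. Their links need only be measurable, and their designs need not have densities. For $s\ge1$, let $\mathcal P_1(\rho)$ contain the laws that satisfy Assumptions 1, 5 and 6 together with two further conditions.

* *Regular design.* The pair $(T,X)$ has a density bounded by $L$, and $\Pr\{(T,X)\in B,\ |Z'(T)|\ge1/L\}\ge|B|/L$ for all Borel sets $B\subset[0,1]^2$.
* *Separation.* On $[0,1]^2$ we have $\mu(t,z)=g(z)+\Delta(t,z)$, where $g$ is Borel, $\int_0^1\Delta(t,z)\,dt=0$, the $s$-Hölder norm of $\Delta$ is at most $L$, and $\|\Delta\|_2\ge\rho$.

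Put

$$\rho_n=\max\big\{n^{-s/(2s+1)},\ n^{-2/(2+1/s+1/\gamma)}\big\}.$$

In this section, $h$ and $b$ are the largest powers of $1/2$ not exceeding $\rho_n^{1/s}$ and $\min(1/n,\rho_n^{1/\gamma})$, respectively. Bins have length $b$, and $[0,1]^2$ is divided into square *cells* $c$ of side $h$.

The second visit supplies a weight that vanishes unless the covariate is certainly moving:

$$W_i=\mathbf 1(|T_{i2}-T_{i1}|\le\delta)\min\Big\{1,\Big(4L\Big|\frac{Z_{i2}-Z_{i1}}{T_{i2}-T_{i1}}\Big|-2\Big)_+\Big\},\qquad\delta=(4L^2)^{-1/\gamma}.$$

Form two disjoint groups of $\lfloor n/2\rfloor$ subjects. For $k\in\{1,2\}$, let $\widehat\theta^{(k)}_c$ be the average, over ordered pairs $i\ne i'$ in group $k$, of

$$b^{-1}W_iW_{i'}(Y_{i1}-Y_{i'1})\,\mathbf 1\{(T_{i1},Z_{i1})\in c\}\,\mathbf 1(Z_{i1}\text{ and }Z_{i'1}\text{ lie in the same bin}).\tag{4}$$

Let $\widehat Q$ be the proportion of all pairs of subjects whose points $(T_{i1},Z_{i1})$ lie in a common cell. We reject time invariance when

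$$U=\sum_c\widehat\theta_c^{(1)}\widehat\theta_c^{(2)}>K_0\rho_n^2(\widehat Q+h^2).\tag{5}$$

**Theorem 4.** *(Level and power) Let $m\ge2$ and $0<\alpha<1/2$. There are constants $K_0,K_1$, depending only on $\alpha,L,\gamma,s$, such that for every $n\ge4$ the test (5) has level at most $\alpha$ on $\mathcal P_0$ and power at least $1-\alpha$ on $\mathcal P_1(K_1\rho_n)$.*

**Theorem 5.** *(Minimax lower bound) Let $L\ge10$ and $0<\alpha<1/2$.*

*(i) For each fixed $m\ge2$ there is $K_2>0$ such that, for all large $n$, every test of level $\alpha$ on $\mathcal P_0$ has power at most $2\alpha$ at some law in $\mathcal P_1(K_2\rho_n)$.*

*(ii) For $m=1$ there is a law in $\mathcal P_1(1/4)$ at which every test of level $\alpha$ on $\mathcal P_0$ has power at most $\alpha$, for every $n$.*

**Remark 2.** The rate $n^{-s/(2s+1)}$ is the classical rate for testing a completely specified bivariate regression function [7]. It remains attainable with an arbitrary link exactly when $\gamma\ge s/(2s+1)$. For a twice differentiable time effect and $\gamma\ge2/5$, the second visit changes the detectable size from a constant to $n^{-2/5}$.

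**Remark 3.** Elbows of a similar form occur in the estimation of heterogeneous treatment effects [9, 10], where smoothness is assumed of the nuisance functions themselves. Our lower bound borrows from Robins et al. [13] the idea of perturbing two nuisance components with common signs. Here the perturbation must be realized by differentiable paths and must stay hidden at all $m$ visits. The use of binned U-statistics follows [2, 12].

## 4 Concluding remarks

Repeated measurements were used in [11] to reduce the variance of an estimator. Our results show that, for a smoothly moving scalar covariate, they also make the structure of model (1) decidable in a class where single measurements do not.

The results require an exactly recorded covariate and visit times that can be close together. The test (5) uses $s$, $\gamma$ and $L$, and its constants have not been calibrated numerically. Adaptation to these quantities, covariate measurement error and a growing number of visits are not treated here.

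## Appendix. Proof of the main results

Unless stated otherwise, $C$ denotes a constant depending only on $L,\gamma,s,d,m$. We write $\|\cdot\|_1$ for the total variation norm of a signed measure.

For the results of Section 2, let $\lambda_t(B)=\Pr(T\le t,X\in B)$. Let $\Pi$ spread the mass of each bin uniformly over that bin, and put

$$\beta_n=\sup_t\|\lambda_t-\Pi\lambda_t\|_1.$$

With $\pi_J(t)=\Pr(T\le t\mid X\in J)$, define

$$D_n=\int_0^1\sum_{J\in\mathcal J_n}\big|\mathrm E[Y\mathbf 1_J(X)\{\mathbf 1(T\le t)-\pi_J(t)\}]\big|\,dt.$$

**Lemma 1.** *Under Assumptions 1 and 2, $\mathrm E|\widehat D-D_n|\le Cn^{-3/8}$. For a time-varying law, $D_n$ has a positive limit. For a time-invariant law, $D_n\le L(2\beta_n)^{1/2}$.*

**Proof.** Put $\sigma_J^2=\mathrm E\{Y^2\mathbf 1_J(X)\}$ and $P_J=\Pr(X\in J)$. The sample means of $Y\mathbf 1_J(X)$ and $Y\mathbf 1_J(X)\mathbf 1(T\le t)$ have standard deviations at most $\sigma_J/\sqrt n$. Conditioning on the number $n_J$ of observations in $J$ gives

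$$\mathrm E(\widehat\pi_J-\pi_J)^2\le \mathrm E\{2/(n_J+1)\}\le2/(nP_J).$$

Also $|\mathrm E\{Y\mathbf 1_J(X)\}|\le\sigma_JP_J^{1/2}$. Bin $J$ therefore contributes at most $4\sigma_J/\sqrt n$ to the expected error. Since $|\mathcal J_n|\le Cn^{1/4}$, the first claim follows from the Cauchy–Schwarz inequality.

The partitions are nested, so martingale convergence gives

$$D_n\to\int_0^1\mathrm E\big|\mathrm{cov}\{Y,\mathbf 1(T\le t)\mid X\}\big|\,dt.$$

If this limit is zero, $Y-\mathrm E(Y\mid X)$ is orthogonal to $\mathbf 1(T\le t,X\in B)$ for all $B$ and almost all $t$, and hence for all $t$. Then $\mu(T,X)=\mathrm E(Y\mid X)$. This proves the second claim.

Let $\pi(X)=\Pr(T\le t\mid X)$, and let $\pi_n$ equal $\pi_J(t)$ on each bin $J$. Under time invariance, the integrand of $D_n$ is at most

$$\mathrm E|g(X)\{\pi(X)-\pi_n(X)\}|\le L\{\mathrm E|\pi(X)-\pi_n(X)|\}^{1/2}.$$

Because $\Pi\lambda_t=\pi_n\Pi\lambda_1$, we have $\mathrm E|\pi(X)-\pi_n(X)|=\|\lambda_t-\pi_n\lambda_1\|_1\le2\beta_n$. □

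**Lemma 2.** *Let $d=1$, $m\ge2$ and $q_n=\mathrm E\widehat q$. Under Assumptions 1 and 3, $\beta_n\le C(q_n+v)$. If Assumption 4 also holds, then $q_n\to0$.*

**Proof.** For a block $I$, put $S_I=\tau^{-1}\int_IZ'$ and $e_I=\int_I|Z'-S_I|$. Assumption 3 gives

$$\mathrm E\sum_Ie_I\le\tau^{-1}\mathrm E\sum_I\int_I\int_I|Z'(t)-Z'(u)|\,dt\,du\le2L\tau^\gamma.\tag{6}$$

By duality, $\|\lambda_t-\Pi\lambda_t\|_1\le2\sup_\phi|\int\phi\,d\lambda_t|$, where $\phi$ ranges over Borel functions with $|\phi|\le1$ and integral zero on every bin. The integral of such a function over any interval is at most $2b$ in absolute value. Hence (2) yields

$$|S_I|\,\Big|\int_I\phi(Z(u))\,du\Big|\le2b+e_I.\tag{7}$$

Replacing $p\mathbf 1_{[0,t]}$ by its block averages gives

$$\Big|\int\phi\,d\lambda_t\Big|\le C\tau+L\,\mathrm E\sum_I\Big|\int_I\phi(Z(u))\,du\Big|.$$

We distinguish three kinds of blocks.

* Blocks with $|S_I|>v/2$ contribute at most $C\tau^\gamma/v$, by (6), (7) and $b=\tau^2$.
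* Blocks with $e_I>v\tau/2$ have expected total length at most $C\tau^\gamma/v$, by (6).
* Every other block satisfies $\int_I|Z'|\le v\tau$. Given the path, it adds at least $\tau^2/L^2$ to the probability of the event in $\widehat q$. These blocks have expected total length at most $L^2q_n$.

Since $\tau^\gamma/v\le Cv$, the first claim follows.

For the second, consider a block with $|S_I|\ge\sqrt v$ and $e_I\le v\tau$. Within it, $|Z(t)-Z(u)|\le v\tau$ forces $|t-u|\le2\sqrt v\,\tau$. Such blocks contribute at most $4L^2\sqrt v$ to $q_n$. The others contribute at most $L^2$ times their expected total length. By (6), that length is at most

$$\mathrm E\big|\{t:|Z'(t)|<2\sqrt v\}\big|+C\tau^\gamma/v,$$

which tends to zero under Assumption 4. □

**Proof of Theorem 1.** We have $\mathrm{var}(\widehat q)\le1/(n\tau^2)$. Together with Lemma 1, this shows that $|\widehat q-q_n|\le v$ and $|\widehat D-D_n|\le v$ with probability tending to one, uniformly under Assumptions 1 to 3. For a time-invariant law, Lemmas 1 and 2 give $\widehat D\le K(\widehat q+v)^{1/2}$ on this event, with $K=K(L,\gamma)$.

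Under Assumption 4, $\widehat q+v\to0$ in probability. Hence $K(\widehat q+v)^{1/2}\le(\widehat q+v)^{1/3}$ with probability tending to one, and both thresholds tend to zero. For a time-varying law, $\widehat D$ has a positive limit. This proves (i) and (ii).

For (iii), the bounds of Lemma 1 are uniform in $y$ and can be averaged. The averaged limit vanishes only if $\Pr(Y\le y\mid T,X)=\Pr(Y\le y\mid X)$ for a dense set of $y$, which is conditional independence. □

The lower bounds use the following paths. Let

$$Z^0(t)=t+U_0+\sum_{r=1}^{m-1}U_rt^r,$$

with independent coefficients. Here $U_0$ has density $\min\{1,(3-|u|)_+\}/5$, and the other coefficients have the triangular density on $[-1/(4m^3),1/(4m^3)]$. The sum over $r\ge1$ and its first two derivatives are bounded by $1/4$. Let $f^0(\mathbf t,\mathbf z)$ be the joint density of $m$ independent uniform times and the values of $Z^0$ at those times.

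Put $\psi(x)=2^{-1/2}\sin(\pi x/2)\mathbf 1_{[0,4]}(x)$. For $b>0$ and independent uniform signs $\omega_k$, define

$$\psi_\omega(z)=\sum_{k\in\mathbb Z}\omega_k\psi(z/b-k),\qquad\Psi_\omega(z)=b\sum_{k\in\mathbb Z}\omega_k\int_{-\infty}^{z/b-k}\psi(x)\,dx.$$

Then $\Psi_\omega'=\psi_\omega$, $|\psi_\omega|\le2$ and $|\Psi_\omega|\le Cb$, and $\psi_\omega$ is $(C/b)$-Lipschitz. Since $\sum_k\psi(x-k)^2=1$,

$$\mathrm E_\omega\psi_\omega(z)=0,\qquad\mathrm E_\omega\psi_\omega(z)^2=1\qquad\text{for all }z.\tag{8}$$

Values of $\psi_\omega$ at points at least $4b$ apart depend on disjoint sets of signs.

**Lemma 3.** *There is $\rho_0\in(0,1/4]$ with the following property. Let $b\le h\le1$ and $\rho\le\min(h,\rho_0)$. Let $a$ be a smooth function on $[0,1]\times\mathbb R$ whose partial derivatives of order $k\in\{0,1,2\}$ are bounded by $\rho h^{-k}$. For every $\omega$, the equation*

$$Z(t)+a(t,Z(t))\Psi_\omega(Z(t))=Z^0(t)$$

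*defines a path such that, with uniform visit times:*

*(i) $1/2\le Z'\le2$ and $|Z'(t)-Z'(u)|\le(1+C\rho b^{-\gamma})|t-u|^\gamma$;*

*(ii) the density of $(T,X)$ is at most $1$, and is at least $1/10$ on $[0,1]^2$;*

*(iii) for each $\vartheta\in(0,1)$, the joint density of the $m$ times and covariate values is within $C_\vartheta b^\vartheta$, in $L^1$, of*

$$f^0(\mathbf t,\mathbf z)\prod_{j=1}^m\{1+a(t_j,z_j)\psi_\omega(z_j)\}.\tag{9}$$

**Proof.** Let $H(t,z)=z+a(t,z)\Psi_\omega(z)$. The gradient of $H-z$ is bounded by $C\rho$ and is $(C\rho/b)$-Lipschitz, so its $\gamma$-Hölder constant is at most $C\rho b^{-\gamma}$. For small $\rho_0$, each $H(t,\cdot)$ is an increasing diffeomorphism. The formula $Z'=\{(Z^0)'-\partial_tH\}/\partial_zH$ then gives (i).

The density of $Z^0(t)$ is at most $1/5$, and it equals $1/5$ at $H(t,z)$ when $z\in[0,1]$. Multiplying by $\partial_zH$ gives (ii).

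The exact density in (iii) is $f^0(\mathbf t,\mathbf H)\prod_j\partial_zH(t_j,z_j)$, where $\mathbf H=(H(t_j,z_j))_j$. We have $|H-z|\le Cb$ and $|\partial_zH-1-a\psi_\omega|\le Cb$. Given $\mathbf t$, the unperturbed values are $\mathbf t+\mathbf V\mathbf U$, where $\mathbf V$ is a Vandermonde matrix and $\mathbf U$ has a compactly supported Lipschitz density. Changing variables to $\mathbf u=\mathbf V^{-1}(\mathbf z-\mathbf t)$ gives

$$\int|f^0(\mathbf t,\mathbf H)-f^0(\mathbf t,\mathbf z)|\,d\mathbf z\le C\min(1,b\|\mathbf V^{-1}\|)\le Cb^\vartheta\|\mathbf V^{-1}\|^\vartheta.$$

By Lagrange interpolation, $\|\mathbf V^{-1}\|\le C\sum_j\prod_{l\ne j}|t_j-t_l|^{-1}$. The $\vartheta$th power of this bound is integrable over $\mathbf t$. □

Replacing the exact density by (9) for all $n$ subjects therefore causes an $L^1$ error of at most

$$(1+C_\vartheta b^\vartheta)^n-1.\tag{10}$$

**Proof of Theorem 2.** In each case we first find a time-varying law $A$ in the class with the following property.

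(M) For every $n$, the distribution of an observed sample from $A$ is a total variation limit of mixtures of sample distributions of time-invariant laws in the class. All paths involved lie in one bounded set.

Cases (a), (b) and (d) use resampling from a large finite set, a standard device in hardness proofs; see [1, Section 13.3].

*Case (a).* Under $A$, let $Z(t)=U_1\cos t+U_2\sin t$, with $(U_1,U_2)$ uniform on the centered disc of radius 2, and let $\mu=t-1/2$. Then $X$ has a density and is independent of $T$. Draw $V_1,\ldots,V_M$ independently from that density. Give each subject the path $V_k+\eta t$, with $k$ uniform on $\{1,\ldots,M\}$, and the response mean $t-1/2$.

If the $V_k$ are more than $\eta$ apart, $t$ is a function of $Z(t)$, so this law is time-invariant. Given that the $n$ subjects have distinct labels, their data under the mixture are independent copies of $(Y,V_1+\eta T,T)$. The law of this triple tends to $A$ in total variation as $\eta\to0$. Take $M$ large, then $\eta>0$ small, and condition on the separation of the $V_k$.

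*Case (b).* Under $A$, let $Z(t)=V+(t-1/2)_+^2$, with $V$ uniform on $[0,1]$, and let $\mu=\mathbf 1(t\le1/2)$. Replace the law of $V$ by the empirical law of $M$ independent draws. Then $\mu(T,X)$ is almost surely the indicator that $X$ is one of the draws. The mixture is within total variation distance $n^2/M$ of the sample distribution under $A$.

*Case (d).* Use the same replacement for $Z(t)=(V_1+t,V_2)^\top$, with $(V_1,V_2)$ uniform on the unit square and $\mu=t$. Under the empirical law, $V_2$ determines $V_1$, so $Z(t)$ determines $t$.

*Case (c).* Under $A$, use the paths $Z^0$ and $\mu=\rho_0t/4$. For the time-invariant laws, use Lemma 3 with $a=\rho_0t$ and $h=1$, and take $g=\psi_\omega/4$. After substituting (9), each observation contributes the factor $(1+a\psi_\omega)(1+y\psi_\omega/4)$, relative to the unperturbed design and uniform responses. By (8), its mean is $1+ya/4$, which is the factor under $A$. The factors are bounded, and they are independent when all $nm$ covariate values are at least $4b$ apart. Letting $b\to0$ and using (10) proves (M).

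Now suppose that a consistent rule exists. Let $A_1,A_2,\ldots$ be translates of $A$ in the covariate, chosen so that the corresponding bounded sets are disjoint. We construct time-invariant laws $P_k$ on these sets and numbers $1=r_1>r_2>\cdots$ inductively.

Put $R_k=\sum_{j<k}(r_j-r_{j+1})P_j$. The law $R_k+r_kA_k$ is time-varying and belongs to the class. Hence, at some sample size $n_k>n_{k-1}$, the rule selects the time-varying model with probability above $3/4$. Mixing with the fixed component $R_k$ is a randomization of the sample, so it preserves (M). There is thus a time-invariant $P_k$ for which this probability exceeds $2/3$ under $R_k+r_kP_k$. Set $r_{k+1}=\min\{r_k/2,1/(6n_k)\}$.

The law $P=\sum_k(r_k-r_{k+1})P_k$ belongs to the class. It is time-invariant because its components have disjoint covariate ranges. Its total variation distance from $R_k+r_kP_k$ is at most $r_{k+1}$. The rule therefore errs under $P$ with probability at least $1/2$ at every $n_k$, a contradiction. □

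**Proof of Theorem 3.** Constants in this proof may depend on the law. By Lemma 1, it suffices to show that $\beta_n$ decays as a power of $n$.

Let $G_r$ be the $\mathcal N(0,r^2\mathbf I_d)$ density, with $r\le1$. Fix a Borel function $\phi$ with $|\phi|\le1$ and a number $R\ge1$, and put

$$f=(G_r-G_{2r})*(\phi\mathbf 1_{\{|z|\le R\}}).$$

By Markov's inequality, omitting the truncation changes $\int f\,d\lambda_t$ by at most $C/R$. The function $f$ is bounded by 2 and is $(C/r)$-Lipschitz.

Set $\sigma=r^{2/(2+\gamma)}$ and $\eta=r/\sigma=\sigma^{1+\gamma}/r$, so that $\sigma\le\eta$. Define $\bar f(z,w)=\sigma^{-1}\int_0^\sigma f(z+xw)\,dx$. Assumption 3 gives

$$\mathrm E\int_0^{1-x}|Z(u+x)-Z(u)-xZ'(u)|\,du\le Lx^{1+\gamma}.$$

The variation of $p\mathbf 1_{[0,t]}$ is bounded uniformly in $t$. Shifting time by $x$ and averaging over $x\in[0,\sigma]$ therefore yields

$$\Big|\int f\,d\lambda_t-\mathrm E\{\mathbf 1(T\le t)\bar f(Z(T),Z'(T))\}\Big|\le C\eta.$$

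At frequency $\xi$, the Fourier transform of $G_r-G_{2r}$ has squared modulus at most $Cr|\xi|$. The averaging multiplier has squared modulus at most $\min\{1,4(\sigma\xi^\top w)^{-2}\}$, whose integral over $|w|\le R$ is at most $CR^{d-1}/(\sigma|\xi|)$. By Plancherel's theorem,

$$\int_{|w|\le R}\int\bar f(z,w)^2\,dz\,dw\le CR^{2d-1}\eta.$$

The square-integrable density and the bound $\Pr\{|Z'(T)|>R\}\le C/R$ now give

$$\|(G_r-G_{2r})*\lambda_t\|_1\le C(\eta+R^{-1}+R^d\eta^{1/2}).$$

With $R=\eta^{-1/(2d+2)}$, this is at most $Cr^\zeta$ for some $\zeta>0$. Since $\lambda_t$ has a density, summing over dyadic scales gives $\|\lambda_t-G_r*\lambda_t\|_1\le Cr^\zeta$. The Poincaré inequality on bins, applied to $G_r*\lambda_t$, then shows that $\beta_n\le C(r^\zeta+b/r)$. Take $r=\sqrt b$. □

From now on $h$ and $b$ are as in Section 3. Their definitions imply

$$h^s\asymp\rho_n,\qquad b^\gamma\le\rho_n,\qquad b\le 1/n\le Ch\rho_n^2,\qquad N:=n^2b\asymp(h\rho_n^2)^{-1}.\tag{11}$$

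Define the measure $\nu(B)=\mathrm E[W_1\mathbf 1\{(T,X)\in B\}]$, and put $\nu_J=\nu([0,1]\times J)$.

**Lemma 4.** *Let Assumptions 1 and 5 hold, and let $b\le b_0(L,\gamma)$. Then $\nu_J\le Cb$ for every bin $J$. If $I=[t_-,t_+]\subset[0,1]$, and $\phi$ is Borel with $|\phi|\le1$ and $\int_J\phi=0$, then*

$$\Big|\int_{I\times J}\phi(z)\,d\nu\Big|\le Cb^\gamma\min[b,\Pr\{(T,X)\in I\times J\}]+Cb\sum_{t\in\{t_-,t_+\}}\Pr\{Z(t)\in J\}.$$

**Proof.** Fix a path, and put $w(t)=p(t)\mathrm E(W_1\mid Z,T=t)$. Then $\nu(B)=\mathrm E\int w(t)\mathbf 1_B(t,Z(t))\,dt$.

The chord slope between $t$ and $u$ equals $\int_0^1Z'(u+x(t-u))\,dx$. It is $\gamma$-Hölder in $t$ with constant $L$, and it is within $1/(4L)$ of $Z'(t)$ when $|t-u|\le\delta$. Hence $w$ has $\gamma$-Hölder norm at most $C$ and vanishes where $|Z'|\le1/(4L)$.

Call a connected component of $\{t:Z(t)\in J\}$ a *passage* if it contains a point $t_0$ with $w(t_0)>0$. Within distance $r=(8L^2)^{-1/\gamma}$ of $t_0$, the path is monotone with speed at least $1/(8L)$. If $8Lb<r$, the passage has length at most $8Lb$, and no other passage comes within $r$ of $t_0$. There are thus at most $1+1/r$ passages, with total length at most $Cb$. This gives $\nu_J\le Cb$.

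A passage that meets $I$ and contains neither endpoint of $I$ crosses $J$ completely. On such a passage $\int\phi(Z)Z'\,dt=0$ by (2), so

$$\int\phi(Z(t))w(t)\,dt=\int\phi(Z(t))\Big\{w(t)-w(t_0)\frac{Z'(t)}{Z'(t_0)}\Big\}dt.$$

The expression in braces is bounded by $Cb^\gamma$. The expected total length of these passages is at most $C\min[b,\Pr\{(T,X)\in I\times J\}]$. A passage containing $t_\pm$ contributes at most $Cb$, and exists only if $Z(t_\pm)\in J$. □

**Proof of Theorem 4.** Only two visits are used, so no constant depends on $m$. Put $P_c=\Pr\{(T,X)\in c\}$ and $Q=\sum_cP_c^2$. For a cell $c=I\times B$, define the linear functional

$$\theta_c(f)=b^{-1}\sum_{J\subset B}\Big\{\nu_J\int_{I\times J}f\,d\nu-\nu(I\times J)\int_{[0,1]\times J}f\,d\nu\Big\}.$$

By Assumption 6, $\mathrm E\widehat\theta_c^{(k)}=\theta_c(\mu)$. We write $\|\theta(f)\|$ for the Euclidean norm of $(\theta_c(f))_c$.

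*Step 1 (Bias).* Under either hypothesis we may take $|g|\le L$. Subtracting from $g$ its Lebesgue average on each bin does not change $\theta(g)$. Apply Lemma 4 to the intervals $I$ and $[0,1]$ to get

$$|\theta_c(g)|\le Cb^\gamma P_c+Cb\sum_{t\in\{0,1,t_-,t_+\}}\Pr\{Z(t)\in B\}.$$

There are $1/h$ choices of $I$. By (11) and $s\ge1$,

$$\|\theta(g)\|^2\le C(b^{2\gamma}Q+b^2/h)\le C\rho_n^2(Q+h^2).\tag{12}$$

If $b>b_0$, both (12) and $\nu_J\le Cb$ hold trivially with a larger constant.

*Step 2 (Variance).* Let $x(t,z)$ equal $x_c$ on cell $c$ and zero outside the square. Let $k_x$ be the corresponding linear combination of the kernels (4). Since $\nu_J\le Cb$,

$$\mathrm Ek_x^2\le Cb^{-1}\sum_cx_c^2P_c.$$

The conditional mean of $k_x$ given subject $i$ is bounded in absolute value by $C(L+|Y_{i1}|)|x(T_{i1},Z_{i1})|$. Given subject $i'$, with $Z_{i'1}\in J$, it is bounded by $b^{-1}W_{i'}(L+|Y_{i'1}|)\int_{[0,1]\times J}|x|\,d\nu$. Both bounds have second moment at most $C\sum_cx_c^2P_c$, the second by the Cauchy–Schwarz inequality.

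The variance formula for U-statistics and $N\le n$ show that the covariance matrix $\boldsymbol\Sigma$ of $\widehat\theta^{(k)}$ satisfies $\boldsymbol\Sigma\preceq CN^{-1}\mathrm{diag}(P_c)$. Its Frobenius norm is therefore at most $C\sqrt Q/N\le C\rho_n^2(Q+h^2)$. Moreover,

$$\mathrm EU=\|\theta(\mu)\|^2,\qquad\mathrm{var}(U)=2\theta(\mu)^\top\boldsymbol\Sigma\theta(\mu)+\mathrm{tr}(\boldsymbol\Sigma^2).$$

By Chebyshev's inequality, with probability at least $1-\alpha/2$,

$$\big|U-\|\theta(\mu)\|^2\big|\le\tfrac12\|\theta(\mu)\|^2+C_\alpha\rho_n^2(Q+h^2).\tag{13}$$

*Step 3 (Level).* We have $\mathrm E\widehat Q=Q$ and $\mathrm{var}(\widehat Q)\le C(Q^{3/2}/n+Q/n^2)$. Thus $Q\le2\widehat Q+C_\alpha n^{-2}$ with probability at least $1-\alpha/2$. Since $1/n\le Ch$, (12) and (13) give level $\alpha$ for large enough $K_0$.

*Step 4 (Power).* Under the alternative, $Q\le Lh^2$, and $\widehat Q\le2Lh^2/\alpha$ with probability at least $1-\alpha/2$. In view of (12) and (13), it suffices to prove that $\|\theta(\Delta)\|\ge h\|\Delta\|_2/C$ whenever $\|\Delta\|_2\ge K_1\rho_n$ and $K_1$ is large.

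If $|Z'(T)|\ge1/L$ and $|T_{12}-T|\le\delta$, then $W_1=1$. Hence $\nu$ has a density between $1/C$ and $C$ on the square. Let $\bar f_J$ be the $\nu$-average of $f$ on $[0,1]\times J$, and consider the positive semidefinite form

$$\mathcal B(f,\tilde f)=\sum_{J\subset[0,1]}b^{-1}\nu_J\int_{[0,1]\times J}(f-\bar f_J)\tilde f\,d\nu.$$

It satisfies $\mathcal B(f,f)\le C\|f\|_2^2$. Let $\Delta_h$ equal the Lebesgue average $\Delta_c$ of $\Delta$ on each cell $c$. It has Lebesgue integral zero on every strip $[0,1]\times J$, so $\mathcal B(\Delta_h,\Delta_h)\ge\|\Delta_h\|_2^2/C$. Since $\sum_c\Delta_c\theta_c(\Delta)=\mathcal B(\Delta,\Delta_h)$ and $\sum_c\Delta_c^2=\|\Delta_h\|_2^2/h^2$, we obtain

$$\|\theta(\Delta)\|\ge h\big(\|\Delta_h\|_2/C-C\|\Delta-\Delta_h\|_2\big).$$

Let $k$ be a power of 2 with $kh\le1$. On each dyadic square of side $kh$, the function $\Delta$ is uniformly within $C(kh)^s$ of a polynomial of degree less than $s$. By the Poincaré inequality and equivalence of norms on polynomials, cell averaging changes that polynomial by at most $C/k$ times its $L^2$ norm. Therefore

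$$\|\Delta-\Delta_h\|_2\le C\{\|\Delta\|_2/k+(kh)^s\}.$$

This bound is trivial when $kh>1$. Choosing first $k$ and then $K_1$ large completes the proof. □

**Proof of Theorem 5.** In case (a) of the proof of Theorem 2, the pair $(Z(t),Z'(t))$ is uniform on the disc of radius 2 under $A$. Thus $A\in\mathcal P_1(1/4)$, while the time-invariant laws used there lie in $\mathcal P_0$. Property (M) gives (ii).

For (i), it suffices to find mixtures over the two hypotheses whose total variation distance is at most $\alpha$. Constants may now depend on $\alpha$. Fix a smooth function $\varphi\ne0$ supported in $(0,1)^2$, with $\int\varphi(t,z)\,dt=0$ and with derivatives of order at most two bounded by one. Let $\varphi_c$ be its copy on cell $c$, obtained by rescaling the argument. For independent uniform signs $\xi_c$ and a small constant $\kappa$, put

$$\rho=\kappa\rho_n,\qquad a_\xi=\rho\sum_c\xi_c\varphi_c.$$

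Then $\|a_\xi\|_2=\rho\|\varphi\|_2$, and the $s$-Hölder norm of $a_\xi$ is at most $C\kappa$. All laws below are binary. We index the $nm$ observations by $o$ and call $(t_o,z_o)_o$ the design.

*Case 1: $\gamma\ge s/(2s+1)$.* Use the paths $Z^0$, with $\mu=0$ under the null and $\mu=a_\xi$ under the alternative. Let $n_c$ count the observations in cell $c$, and let $\xi'$ be an independent copy of $\xi$. Given the design,

$$1+\chi^2=\mathrm E_{\xi,\xi'}\prod_o\{1+a_\xi(t_o,z_o)a_{\xi'}(t_o,z_o)\}\le\exp\Big(\rho^4\sum_cn_c^2/2\Big).$$

We have $\rho^4\mathrm E\sum_cn_c^2\le C\rho^4(n^2h^2+n)\le C\kappa^4$. Markov's inequality gives the result for small $\kappa$.

*Case 2: $\gamma<s/(2s+1)$.* Now $b\asymp\rho_n^{1/\gamma}=n^{-1-\zeta}$ for some $\zeta>0$. Under the null, use the paths $Z^0$ and $\mu=\psi_\omega/4$. Under the alternative, use the paths of Lemma 3 with $a=a_\xi$, and take $\mu=(\psi_\omega-a_\xi)/4$. For small $\kappa$, Lemma 3 places these alternatives in $\mathcal P_1(\rho\|\varphi\|_2/4)$. Choose $\vartheta<1$ with $nb^\vartheta\to0$. By (10), we may use the density (9) at a cost of $o(1)$.

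Call two observations *neighbors* if $|z_o-z_{o'}|<4b$, and call the connected components of this relation *clusters*. For a cluster $G$, write $a_o=a_\xi(t_o,z_o)$ and

$$F_G(a;y)=\mathrm E_\omega\prod_{o\in G}\{1+a_o\psi_\omega(z_o)\}\big[1+y_o\{\psi_\omega(z_o)-a_o\}/4\big].$$

Relative to the unperturbed design and uniform responses, the null mixture has density $\prod_GF_G(0;y)$. The approximate alternative mixture has density $\mathrm E_\xi\prod_GF_G(a;y)$. By (8), $F_G\equiv1$ for a singleton, so isolated observations carry no information.

*Step 1 (Typical designs).* Fix an integer $k_0>1/\zeta$. Under the unperturbed design, some subject has two covariate values within $4k_0b$ of each other with probability $O(nb)=o(1)$. Some $k_0+1$ distinct subjects have values within that distance with probability $O(n^{k_0+1}b^{k_0})=o(1)$. Outside these events, clusters have at most $k_0$ members and neighbors belong to different subjects.

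Let $N_c$ count the ordered pairs of neighbors from different subjects whose first member is in $c$. Let $N_{cc'}$ count those whose second member is also in $c'$. The marginal design density is bounded, so

$$\mathrm EN_c\le CNh^2,\qquad\mathrm{var}(N_c)\le C(n^3h^2b^2+n^2h^2b)\le CNh^2,\qquad\mathrm E\sum_cN_{cc}\le CNh.$$

By (11), $Nh^2\ge1/C$. Hence, for large $n$, outside a set of designs of probability $\alpha/2$, the statements about clusters hold and

$$\sum_cN_c^2\le CN^2h^2,\qquad\sum_cN_{cc}\le CNh.\tag{14}$$

Fix such a design. At most $\sum_cN_c\le CN$ nonsingleton clusters meet the unit square, and only these depend on $\xi$. By (11) and $s\ge1$,

$$Nh\rho^2\le C\kappa^2,\qquad N\rho^3\le C\kappa^3.\tag{15}$$

*Step 2 (Normalization).* The average of $F_G(a;y)$ over $y$ is

$$w_G=1+\sum_{\{o,o'\}\subset G}a_oa_{o'}\mathrm E_\omega\{\psi_\omega(z_o)\psi_\omega(z_{o'})\}+O(\rho^3),$$

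where the sum is over pairs of distinct observations and only neighbors contribute. Put $w=\prod_Gw_G$. Then $\ln w=\xi^\top\mathbf A\xi+O(\kappa^3)$ for a symmetric matrix with $|A_{cc'}|\le\rho^2N_{cc'}$. By (14) and (15),

$$\mathrm E_\xi(1-w)_+\le\mathrm E_\xi|\ln w|\le\rho^2\sum_cN_{cc}+\rho^2\Big(2\sum_cN_c^2\Big)^{1/2}+C\kappa^3\le C\kappa^2.\tag{16}$$

*Step 3 (Likelihood ratios).* Let $R_{G,\xi}=F_G(a;y)/\{w_GF_G(0;y)\}$, and let $\mathrm E_0$ denote expectation under the null mixture given the design. Then $\mathrm E_0R_{G,\xi}=1$. Since $F_G(0;y)\ge2^{-k_0}$,

$$R_{G,\xi}=1+\sum_{o\in G}a_o\ell_o(y)+O(\rho^2),$$

with bounded functions $\ell_o$ that do not depend on $\xi$. Writing $a'_o=a_{\xi'}(t_o,z_o)$, we get

$$\mathrm E_0(R_{G,\xi}R_{G,\xi'})=1+\mathrm E_0\{(R_{G,\xi}-1)(R_{G,\xi'}-1)\}=1+\sum_{o,o'\in G}a_oa'_{o'}\mathrm E_0(\ell_o\ell_{o'})+O(\rho^3).$$

Clusters are independent under $\mathrm E_0$. The normalized mixture therefore satisfies

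$$1+\chi^2\le e^{C\kappa^3}\,\mathrm E_{\xi,\xi'}\exp(\xi^\top\mathbf B\xi'),$$

for a matrix with $\sum_{c'}|B_{cc'}|\le C\rho^2N_c$. By (14) and (15), $\|\mathbf B\|_F^2\le C\kappa^4$. The inequality $\cosh x\le e^{x^2/2}$ allows each sign vector in turn to be replaced by a standard normal vector. This gives

$$\mathrm E_{\xi,\xi'}\exp(\xi^\top\mathbf B\xi')\le\det(\mathbf I-\mathbf B^\top\mathbf B)^{-1/2}\le\exp(\|\mathbf B\|_F^2)$$

for small $\kappa$. Hence $\chi^2\le C\kappa^3$.

The total variation distance is the integral of the positive part of the null density minus the alternative density. The excluded designs contribute at most $\alpha/2$. The others contribute at most $\sqrt{\chi^2}+\mathrm E_\xi(1-w)_+$, and the approximation (10) contributes $o(1)$. By (16), the total is at most $\alpha/2+C\kappa^{3/2}+o(1)$. This is below $\alpha$ for small $\kappa$ and large $n$. □

## References

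[1] A.N. Angelopoulos, R.F. Barber, S. Bates, Theoretical foundations of conformal prediction, arXiv:2411.11824, 2024.

[2] E. Arias-Castro, B. Pelletier, V. Saligrama, Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension, J. Nonparametr. Stat. 30 (2018) 448–471.

[3] P. Boeken, E. Skapinakis, K. Genin, J.M. Mooij, Topological criteria for hypothesis testing with finite-precision measurements, arXiv:2601.13946, 2026.

[4] A. Debussche, M. Romito, Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise, Probab. Theory Related Fields 158 (2014) 575–596.

[5] F. Golse, P.-L. Lions, B. Perthame, R. Sentis, Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988) 110–125.

[6] L. Györfi, H. Walk, Strongly consistent nonparametric tests of conditional independence, Statist. Probab. Lett. 82 (2012) 1145–1150.

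[7] Yu.I. Ingster, I.A. Suslina, Nonparametric goodness-of-fit testing under Gaussian models, Springer, 2003.

[8] C.-R. Jiang, J.-L. Wang, Covariate adjusted functional principal components analysis for longitudinal data, Ann. Statist. 38 (2010) 1194–1226.

[9] E.H. Kennedy, S. Balakrishnan, J.M. Robins, L. Wasserman, Minimax rates for heterogeneous causal effect estimation, Ann. Statist. 52 (2024) 793–816.

[10] S. Liu, M. Neykov, Global minimax rates for heterogeneous treatment effect estimation, arXiv:2610.37496, 2026.

[11] S. Liu, J. You, H. Lian, Estimation and model identification of longitudinal data time-varying nonparametric models, J. Multivariate Anal. (2017), doi:10.1016/j.jmva.2017.02.003.

[12] M. Neykov, S. Balakrishnan, L. Wasserman, Minimax optimal conditional independence testing, Ann. Statist. 49 (2021) 2151–2177.

[13] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305–1321.

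[14] J. Serrin, D.E. Varberg, A general chain rule for derivatives and the change of variables formula for the Lebesgue integral, Amer. Math. Monthly 76 (1969) 514–520.

[15] R.D. Shah, J. Peters, The hardness of conditional independence testing and the generalised covariance measure, Ann. Statist. 48 (2020) 1514–1538.

[16] D.J. Sutherland, Conditional independence is not (quite) pointwise testable, arXiv:2609.24221, 2026.

[17] M. Vogt, Testing for structural change in time-varying nonparametric regression models, Econometric Theory 31 (2015) 811–859.
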